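# Root-$n$ estimation of seasonal autoregressions under arbitrary stationary Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of the seasonal fractional autoregressive (SFAR) process have so far been estimated by first fitting a model for the noise. We show that no such model is needed. If the seasonal characteristic polynomials have no common root, a single estimator is root-$n$ consistent under every stationary Gaussian noise whose spectrum is not purely singular, with no condition on memory, smoothness or ergodicity. With $n$ cycles and $T$ seasons, its largest error is at most of order $\kappa_n^{C}\sqrt{\log T/n}$, where $\kappa_n^n$ is the condition number of the noise covariance matrix within a season. A minimax lower bound shows that uniform root-$n$ estimation is possible exactly when the allowed condition number grows at most exponentially. The associated confidence sets are valid in finite samples. The main tool is a concentration inequality for the Hankel determinant of an arbitrary stationary Gaussian sequence.

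## 1. INTRODUCTION

River flows, climate records and many economic series are both seasonal and strongly dependent (Hurst, 1951; Hosking, 1984). Cai and Shang (2025) describe such data by the recursion

$$
X_{tT+u}=\sum_{i=1}^p\phi_i(u)X_{(t-i)T+u}+\epsilon_{tT+u},\qquad u=1,\dots,T, \tag{1}
$$

where $t$ counts cycles and $u$ is the season. In their SFAR($p$) model, $\epsilon$ is fractional Gaussian noise (fGn) with Hurst index $H$.

The noise in (1) is correlated with the regressors, so least squares is in general inconsistent. The usual remedy is to specify the noise. For nonseasonal autoregressions, Brouste, Cai and Kleptsyna (2014) and Soltane (2024) study maximum likelihood when its covariance is known, and Ben Hariz et al. (2024) treat fractional noise with unknown $H$. Cai and Shang estimate $H$ by the method of Geweke and Porter-Hudak (1983), apply generalized least squares, and finish with one scoring step based on the fGn model. They also ask what can be done when $T$ exceeds the number $n$ of cycles.

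We ask whether the coefficients can be recovered when the autocorrelation of the noise is left free. For $T=1$ they cannot, since any autoregressive filter can be absorbed into the noise. For $T\ge2$, all seasons share one noise spectrum, which cancels from the ratio of two seasonal spectra.

Such cancellations are classical. Coates and Diggle (1986) and Fokianos and Savvides (2008) fit parametric models to ratios of spectral densities, and coprimeness is the standard condition in blind channel identification (Xu et al., 1995). The ratio methods rely on the usual approximation of periodogram ordinates by independent exponential variables, which requires a regular spectrum. One sufficiently strong sinusoid in the noise dominates the sample autocovariances and, through leakage, the whole periodogram. Unrestricted autocorrelation is also known to defeat uniform inference in other problems (Pötscher, 2002; Preinerstorfer and Pötscher, 2016), although the size of some regression tests can be controlled (Pötscher and Preinerstorfer, 2018).

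Our main result is that one estimator satisfies, with probability at least $1-\alpha$,

$$
\max_u|\hat\phi_n(u)-\phi(u)|\le C\,\operatorname{cond}(\Gamma_n)^{C/n}\sqrt{\frac{\log(T/\alpha)}{n}},
$$

where $\Gamma_n$ is the covariance matrix of the noise within one season. The constant $C$ does not depend on the noise, on $n$ or on $T$. Up to a constant factor, an unknown noise with exponentially large condition number therefore costs no more than known white noise. The bound also gives consistency for such noises whenever $\log T=o(n)$. We know of no earlier root-$n$ result for autoregressive coefficients that is uniform over such a class.

We replace the periodogram by logarithms of Hankel determinants. A stationary Gaussian sample of length $N$ has the law of a sum of $N$ independent sinusoids, by Carathéodory's representation as used by Pisarenko (1973). Each sinusoid contributes a matrix of rank at most two to the Hankel matrix. Deducing concentration from independent perturbations of small rank is a familiar idea for random matrices (Guntuboyina and Leeb, 2009), and here it needs no weak dependence. To show that the determinants detect wrong coefficients, we use the extremal sequences of Leja (1957).

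Section 2 constructs the estimator and states the upper bound. Section 3 gives the lower bound, and Section 4 concludes. The proofs are in Section 5 and the auxiliary lemmas in Section 6.

## 2. Determinant estimator of seasonal AR($p$) models

### 2.1. Problem statements and assumptions

Fix $p\ge1$ and $l>0$. For $a\in\mathbb R^p$ put

$$
A_a(z)=1-\sum_{i=1}^pa_iz^i,\qquad A_a^\#(z)=z^pA_a(1/z).
$$

Let $\Theta$ be the compact set of those $a$ for which $A_a$ has no root in $|z|<1+l$. Write $\phi(u)=(\phi_1(u),\dots,\phi_p(u))$ and $\phi=(\phi(1),\dots,\phi(T))$. We observe the causal solution of (1) for $0\le t<n$, where $n>p$ and $T\ge2$.

**$A_0$:** $\phi\in\Theta^T$, the noise $\epsilon$ is a centered stationary Gaussian sequence, and $\Gamma_n=(\operatorname{Cov}(\epsilon_{iT},\epsilon_{jT}))_{0\le i,j<n}$ is invertible.

**$A_1$:** $\min_{|z|\le1}\max_u|A^\#_{\phi(u)}(z)|\ge\varsigma$ for some $\varsigma>0$.

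Assumption $A_1$ says that no characteristic root is shared by all seasons. For $p=1$ it reads $\max_u\phi(u)-\min_u\phi(u)\ge2\varsigma$. We put

$$
\kappa_n=\operatorname{cond}(\Gamma_n)^{1/n}\ge1,
$$

where cond is the ratio of the largest eigenvalue to the smallest.

**Notation.** Let $d(\phi,\phi')=\max_u|\phi(u)-\phi'(u)|$. Functions and measures are defined on $\mathbb R/2\pi\mathbb Z$, and polynomials are evaluated at $z=e^{i\lambda}$. The norm $\|\cdot\|_2$ refers to $d\lambda/2\pi$.

The spectral measure of a stationary sequence $y$ is the symmetric measure $\nu$ with $\operatorname{Cov}(y_t,y_0)=\int e^{it\lambda}d\nu$. We call $\nu$ *$N$-regular* if $N$ consecutive values have an invertible covariance matrix.

The subsequences $(\epsilon_{tT+u})_t$ have a common spectral measure $\mu$. The extreme eigenvalues of $\Gamma_n$ are the extreme values of $\int|g|^2d\mu/\|g\|_2^2$ over nonzero polynomials of degree less than $n$.

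**Proposition 2.1.**

(a) If the spectral measure of $\epsilon$ has a nonzero absolutely continuous part, then $\sup_{n,T}\kappa_n<\infty$.

(b) If $\mu$ is uniform on $[-\omega,\omega]$ with $0<\omega\le\pi$, then $\kappa_n\le(4\pi e/\omega)^2$.

Part (a) covers fGn for every $H$, spectral densities with arbitrary poles and gaps, and the sum of any of these noises with an independent stationary Gaussian sequence.

### 2.2. The Hankel determinant of a stationary Gaussian sequence

For a sequence $y=(y_0,y_1,\dots)$ and a finite measure $\nu$, define

$$
F_m(y)=\log\big|\det(y_{i+j})_{0\le i,j<m}\big|,\qquad
Z_m(\nu)=\frac1{m!}\int\prod_{j<j'}|e^{i\lambda_j}-e^{i\lambda_{j'}}|^4\,d\nu^{\otimes m}.
$$

**Proposition 2.2.** There is an absolute constant $C_0\ge1$ with the following property. Let $y$ be centered, stationary and Gaussian, with $(2m-1)$-regular spectral measure $\nu$. Then $\mathcal F_m(\nu)=EF_m(y)$ is finite, and:

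(a) $E\exp\{\theta(F_m(y)-\mathcal F_m(\nu))\}\le\exp(C_0m\theta^2)$ for $|\theta|\le1/4$;

(b) $|\mathcal F_m(e^h\nu)-\mathcal F_m(\nu)|\le C_0m\|h\|_\infty$ for every bounded even function $h$;

(c) $|\mathcal F_m(\nu)-\tfrac12\log Z_m(\nu)|\le C_0m$.

**Remark 1.** Multiplying $y$ by $c>0$ adds $m\log c$ to $F_m(y)$, while the fluctuations are $O(\sqrt m)$. Two Gaussian series with proportional spectra thus reveal the proportionality constant at the parametric rate, whatever their autocorrelation. The construction below makes this comparison sensitive to frequency.

### 2.3. Estimation of the seasonal coefficients

For a candidate $a\in\Theta$, the residuals of season $u$ are

$$
e_t(u,a)=X_{tT+u}-\sum_{i=1}^pa_iX_{(t-i)T+u},\qquad p\le t<n.
$$

They are stationary with spectral measure $|A_a/A_{\phi(u)}|^2\mu$. At the true coefficients, all seasons have residuals with the same law. We compare these laws through a vector of filtered determinants.

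Put $L=\lfloor n/(16p)\rfloor$ and $N=\lfloor n/8\rfloor$. Call an integer $k$ a *level* if $16p\le k\le n^{1/8}$. For each level put

$$
J=\lfloor n/(8k^2)\rfloor,\qquad s=J/10,\qquad r=\lfloor n/k^3\rfloor.
$$

Each of these integer parts is at least half of its argument.

Let $\mathcal Q_k$ be the set of cosine polynomials of degree at most $k^2$, with coefficients in $k^{-6}\mathbb Z$ and supremum norm at most $2$. Let $\mathcal I_k$ be the set of triples $\iota=(\chi,\psi,m)$ such that:

- $\chi,\psi\in\mathcal Q_k$, and $\chi$ is nonzero of degree at most $2p$;
- $m$ is a positive multiple of $r$, and $m\le N$.

For such a triple and $0\le\tau\le s$, set

$$
G_\tau=\chi^L\sum_{j=0}^J\frac{(\tau\psi/2)^j}{j!}.
$$

This cosine polynomial has degree at most $2pL+k^2J\le n/4$. For a vector $e$ of length $n-p$, let $G_\tau e$ be the output of the symmetric moving average with transfer function $G_\tau$, reindexed from $0$. It has at least $n/2-p\ge2m-1$ entries. Define

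$$
\Lambda_{k,\iota}(e)=\frac1{ns}\int_0^sF_m(G_\tau e)\,d\tau,\qquad
\Lambda(e)=\Big(\frac{\Lambda_{k,\iota}(e)}{C_1k^3}\Big)_{k,\ \iota\in\mathcal I_k}.
$$

The absolute constant $C_1\ge C_0$ is fixed in Section 5.3. We use the maximum norm $\|\cdot\|$ for these vectors, taken as $0$ if there is no level. For centered stationary Gaussian $e$ with spectral measure $\nu$, write $\bar\Lambda(\nu)=E\Lambda(e)$. Finally let $\delta_n(x)=\sqrt{x/n}+x/n$.

**Proposition 2.3.** Let $e$ be as above, with $\nu$ an $(n-p)$-regular measure.

(a) For $x\ge1$, $P\{\|\Lambda(e)-\bar\Lambda(\nu)\|>\delta_n(x)\}\le e^{-x}$.

(b) For bounded even $h$, $\|\bar\Lambda(e^h\nu)-\bar\Lambda(\nu)\|\le\|h\|_\infty$.

(c) Assume $A_0$. For $a,a',b,b'\in\Theta$ let

$$
\nu_1=|A_{a'}/A_a|^2\mu,\qquad \nu_0=|A_{b'}/A_b|^2\mu,\qquad h=\log\Big|\frac{A_{a'}A_b}{A_aA_{b'}}\Big|^2.
$$

Then, with $C=C(p,l)$,

$$
\|h\|_\infty\le C\kappa_n^C\big(\|\bar\Lambda(\nu_1)-\bar\Lambda(\nu_0)\|+1/n\big).
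$$

For $\phi'\in\Theta^T$, define the contrast

$$
S_n(\phi')=\max_{u,v}\big\|\Lambda(e(u,\phi'(u)))-\Lambda(e(v,\phi'(v)))\big\|.
$$

Let $\mathcal G$ be a maximal $n^{-1/2}$-separated subset of $\Theta$. Let $[\phi']$ be obtained by moving each $\phi'(u)$ to a nearest point of $\mathcal G$. Ties are broken by a fixed rule. The estimator and the confidence set are

$$
\hat\phi_n=\operatorname*{arg\,min}_{\mathcal G^T}S_n,\qquad
\mathcal C_\alpha=\Big\{\phi'\in\Theta^T:S_n([\phi'])\le2\delta_n\big(\log\tfrac{2T}\alpha\big)+\tfrac{2K}{\sqrt n}\Big\},
$$

where $K=2\sqrt p\,(1+1/l)^p$. Neither uses $\varsigma$, $\kappa_n$ or any other information about the noise covariance.

**Theorem 2.4.** Let $0<\alpha\le1/2$.

(a) Under $A_0$, $P(\phi\in\mathcal C_\alpha)\ge1-\alpha$.

(b) Under $A_0$ and $A_1$, with probability at least $1-\alpha$, the set $\mathcal C_\alpha$ contains both $\phi$ and $\hat\phi_n$, and

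$$
\sup_{\phi'\in\mathcal C_\alpha}d(\phi',\phi)\le C\kappa_n^C\sqrt{\frac{\log(T/\alpha)}n}. \tag{2}
$$

The constant $C$ depends only on $p$, $l$ and $\varsigma$.

**Remark 2.** The proof uses only the marginal law of each season. The theorem therefore holds for any panel of $T$ Gaussian autoregressions whose noises share an autocovariance function, with arbitrary dependence between the series.

**Remark 3.** The theorem can protect a model-based estimator $\tilde\phi_n\in\Theta^T$, such as a one-step estimator. Fix $T$ and let $\alpha_n\to0$. Report $\tilde\phi_n$ if it lies in $\mathcal C_{\alpha_n}$, and $\hat\phi_n$ otherwise. The reported value obeys (2) even if the noise model is wrong.

If $\tilde\phi_n$ is root-$n$ consistent, then $[\tilde\phi_n]$ lies with high probability among boundedly many grid points near $\phi$. Proposition 2.3(a,b) gives $S_n([\tilde\phi_n])=O_P(n^{-1/2})$. Hence $\tilde\phi_n$ is reported with probability tending to one, and its limit law is retained.

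## 3. Optimality of the determinant estimator

Let $\mathcal P_n(\kappa)$ be the set of models satisfying $A_0$, $A_1$ and $\kappa_n\le\kappa$. In this section we fix $0<\varsigma<(2+2l)^{-p}$, which ensures that the admissible coefficients have nonempty interior.

**Theorem 3.1.** There is $c=c(p,l,\varsigma)>0$ such that, for all $n>p$, $T\ge2$, $\kappa\ge1$ and every estimator $\tilde\phi$,

$$
\sup_{\mathcal P_n(\kappa)}P\left(d(\tilde\phi,\phi)\ge c\min\Big\{1,\sqrt{\frac{\log T}n}+\frac{\kappa}{\sqrt{nT}}\Big\}\right)\ge\frac18.
$$

With the term $\kappa/\sqrt{nT}$ omitted, the bound holds even if the noise is known to be white.

The next statement follows at once from Theorems 2.4 and 3.1.

**Corollary 3.2.**

(a) For fixed $\kappa$, the minimax error over $\mathcal P_n(\kappa)$ is of order $\min\{1,\sqrt{\log T/n}\}$.

(b) Fix $T$ and a sequence $M_n\ge1$. Root-$n$ estimation, uniformly over the models satisfying $A_0$, $A_1$ and $\operatorname{cond}(\Gamma_n)\le M_n$, is possible if and only if $\log M_n=O(n)$.

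(c) In the setting of (b), there is $c>0$ such that uniformly consistent estimation is possible if $M_n\le n^{cn}$. It is impossible if $M_n\ge n^{n/2}$.

**Remark 4.** Common roots must be excluded. Suppose that $\phi$ is interior to $\Theta^T$ and the $A^\#_{\phi(u)}$ share a root. Then $A_{\phi(u)}=DB_u$ for real polynomials with $D(0)=1$ and $\deg B_u<p$. For small $\theta$, the same process $X$ solves (1) with the polynomials $(D+\theta z)B_u$. The new noise is $\epsilon$ filtered at lag $T$ by $(D+\theta z)/D$, and is again stationary and Gaussian.

**Remark 5.** Gaussianity cannot be replaced by stationarity alone. Let $X$ have coefficients $\phi$ and white noise, and let $\zeta$ be its residual sequence at some $\phi'\ne\phi$. If $U$ is independent and uniform on $\{0,\dots,T-1\}$, then $(\zeta_{j+U})_j$ is strictly stationary. The process with this noise and coefficients $\phi'$ equals $X$ with probability at least $1/T$. No estimator is consistent in both models.

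## 4. Conclusions and perspectives

Seasonal variation of the coefficients separates the autoregressive dynamics from the memory of a Gaussian noise. It does so at the parametric rate, uniformly over noises with exponentially large condition number. The number of seasons enters the error only through its logarithm.

Our results concern rates. The constants are very large, since the first level appears only at $n=(16p)^8$, and we make no claim about numerical performance. A practical version of the estimator and the semiparametric efficiency bound are not treated here. The exact power of $\kappa$ in the minimax error also remains to be found. For fixed $T$, our bounds place it between $1$ and $C$.

## 5. Proofs of the main results

### 5.1. Proof of Proposition 2.1

(a) The spectral measure of $\epsilon$ dominates $c_0\mathbf 1_E\,d\lambda$ for some $c_0>0$ and some set with Lebesgue measure $|E|>0$. Its image under $\lambda\mapsto T\lambda$ is $\mu$. So $\mu$ dominates a density bounded by $c_0$ with integral $c_0|E|$. Such a density is at least $c_0|E|/(4\pi)$ on a set of measure at least $|E|/2$.

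By Lemma 6.3, the smallest eigenvalue of $\Gamma_n$ is at least $c^n$, with $c>0$ independent of $n$ and $T$. The largest is at most $n\operatorname{Var}\epsilon_0$.

(b) Let $\mu$ have mass one. By Lemma 6.3, the smallest eigenvalue is at least $(\omega/(2\pi e))^{2n}$. The largest is at most $n\le4^n$. ∎

### 5.2. Proof of Proposition 2.2

Put $q=2m-1$. Lemma 6.1 gives a measure $\sum_{0<|j|\le q}w_j\delta_{\lambda_j}$, with $w_{-j}=w_j$ and $\lambda_{-j}=-\lambda_j$, whose Fourier coefficients agree with those of $\nu$ up to order $2m-2$.

Let $\xi_j,\xi_j'$, $1\le j\le q$, be independent standard normal variables. Put $g_{\pm j}=(\xi_j\pm i\xi_j')/\sqrt2$ and $z_j=e^{i\lambda_j}$. By comparing covariances, we may take

$$
y_t=\sum_{0<|j|\le q}\sqrt{w_j}\,g_jz_j^t,\qquad0\le t\le2m-2.
$$

The Hankel matrix is then $V\operatorname{diag}(\sqrt{w_j}g_j)V^{\mathsf T}$, where $V=(z_j^t)_{0\le t<m}$. By the Cauchy–Binet formula, its determinant is

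$$
Q=\sum_{|S|=m}c_S\prod_{j\in S}g_j,\qquad
c_S=\prod_{j\in S}\sqrt{w_j}\prod_{\substack{j,j'\in S\\ j<j'}}(z_j-z_{j'})^2.
$$

Thus $Q$ has degree at most two in each of the $2q$ normal variables. It is not the zero polynomial, because $(y_0,\dots,y_{2m-2})$ has a density and invertible Hankel matrices exist. Lemma 6.2 gives integrability and (a).

For (c), note that the integrand of $Z_m$ is a trigonometric polynomial of degree $2m-2$ in each variable. Hence $\sum_S|c_S|^2=Z_m(\nu)$. The four variables $1,g_j,g_{-j},g_jg_{-j}$ have a fixed positive definite Gram matrix. The Gram matrix of all products $\prod_{j\in S}g_j$ is its $q$-fold tensor power. Therefore

$$
C^{-m}Z_m(\nu)\le E|Q|^2\le C^mZ_m(\nu),
$$

and Lemma 6.2 gives (c).

For (b), let $\Sigma_\tau$ be the $q\times q$ covariance matrix associated with $e^{\tau h}\nu$. As quadratic forms,

$$
-\|h\|_\infty\Sigma_\tau\le\dot\Sigma_\tau\le\|h\|_\infty\Sigma_\tau.
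$$

The score of the family $\mathcal N(0,\Sigma_\tau)$ therefore has variance $\frac12\operatorname{tr}\{(\Sigma_\tau^{-1}\dot\Sigma_\tau)^2\}\le m\|h\|_\infty^2$. The derivative of $\mathcal F_m(e^{\tau h}\nu)$ is the covariance of $F_m$ with this score. By (a), $\operatorname{Var}F_m\le Cm$ for every $\tau$. The Cauchy–Schwarz inequality and integration over $[0,1]$ give (b), after enlarging $C_0$. ∎

### 5.3. Proof of Proposition 2.3

If $|v|\le J/10$, the Taylor polynomial of degree $J$ approximates $e^v$ with relative error at most

$$
e^{2|v|}\frac{|v|^{J+1}}{(J+1)!}\le\Big(\frac{e^{6/5}}{10}\Big)^{J+1}\le3^{-J}.
$$

Since $|\tau\psi/2|\le J/10$, we obtain

$$
G_\tau^2=\chi^{2L}e^{\tau\psi+\zeta_\tau},\qquad\|\zeta_\tau\|_\infty\le4\cdot3^{-J}. \tag{3}
$$

In particular $G_\tau\ne0$, so filtering is a linear map of full row rank. The output has the $(2m-1)$-regular spectral measure $G_\tau^2\nu$, and Proposition 2.2 applies. It shows that $E|F_m(G_\tau e)|$ is bounded in $\tau$, which justifies the use of Fubini's theorem.

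**Parts (a) and (b).** Part (b) follows from Proposition 2.2(b), since $m\le n$ and $C_1\ge C_0$.

By Proposition 2.2(a) and Jensen's inequality for the average over $\tau$,

$$
E\exp\{\theta n(\Lambda_{k,\iota}-E\Lambda_{k,\iota})\}\le e^{C_0n\theta^2},\qquad|\theta|\le1/4.
$$

Chernoff's bound with $\theta=\min\{1/4,\sqrt{x/(C_0n)}\}$ gives

$$
P\big\{|\Lambda_{k,\iota}-E\Lambda_{k,\iota}|>2\sqrt{C_0x/n}+4x/n\big\}\le2e^{-x}.
$$

We have $|\mathcal Q_k|\le(8k^6+1)^{k^2+1}$ and $|\mathcal I_k|\le k^3|\mathcal Q_k|^2$. Apply the last bound with $x$ replaced by $x+\log(2^{k+1}|\mathcal I_k|)$. For $x\ge1$, this is at most an absolute constant times $k^3x$. A union bound over $\iota$ and $k$ proves (a) for a sufficiently large absolute $C_1$.

**Part (c).** We may assume that $\Delta=\|h\|_\infty$ is positive. Lemma 6.4 gives $\Delta\le C$. Rescaling $\mu$ adds the same vector to $\bar\Lambda(\nu_0)$ and $\bar\Lambda(\nu_1)$, so we let $\mu$ have mass one. The smallest eigenvalue of $\Gamma_n$ is then at least $\kappa_n^{-n}$. Put

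$$
\beta=1+\log\kappa_n,\qquad k=\lceil e^{B\beta}\rceil,
$$

where $B=B(p,l)$ is a large constant, chosen so that in particular $k\ge16p$. In the four steps below, $c$ and $C$ depend only on $p$ and $l$, and not on $B$.

If $k^8>n$, then $\Delta\le Ck^8/n$, which proves the claim. We therefore assume that $k$ is a level.

*Step 1: choice of the filters.* Let $q=|A_{a'}A_b|^2-|A_aA_{b'}|^2$, a cosine polynomial of degree at most $2p$. Put $\chi^*=q/\|q\|_\infty$ and $\psi^*=h/\Delta$. By Lemma 6.4, $|\psi^*|\ge c|\chi^*|$ pointwise, and the $j$th cosine coefficient of $\psi^*$ is at most $Cj^{-3}$ in modulus.

Truncate $\psi^*$ at degree $k^2$, and round the coefficients of both functions to $k^{-6}\mathbb Z$. For large $B$ this gives $\chi,\psi\in\mathcal Q_k$ with $\deg\chi\le2p$, $\|\chi\|_\infty\ge1/2$, and

$$
\|h-\Delta\psi\|_\infty\le C\Delta k^{-4},\qquad|\psi|\ge c|\chi|-Ck^{-4}. \tag{4}
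$$

From now on let $\nu=\chi^{2L}\nu_0$. If $\deg g\le2N-2$, the polynomial $g\,(z^{2p}\chi)^L$ has degree at most $n/2$. With the Mahler measure $\mathsf M$ of Lemma 6.3, we have $\mathsf M(z^{2p}\chi)\ge2^{-4p-1}$. Hence

$$
\int|g|^2d\nu\ge c\kappa_n^{-n}\|g\chi^L\|_2^2\ge e^{-C\beta n}\,\mathsf M(g)^2. \tag{5}
$$

In particular $\nu$ is $(2N-1)$-regular.

*Step 2: a weighted Leja sequence.* Apply Lemma 6.1 to $\nu_0$, with the constant function and the functions

$$
\chi^{2L}e^{\sigma s\psi}\cos j\lambda,\qquad\sigma\in\{-1,0,1\},\quad0\le j\le2N-2.
$$

We obtain a measure $\nu_0'$ of mass at most $C$, with at most $2n$ atoms. For an atom $\lambda$ put $w(\lambda)=\chi(\lambda)^{2L}\nu_0'(\{\lambda\})$. For a set $S$ of atoms put

$$
W(S)=\prod_{\lambda\in S}w(\lambda)\prod_{\{\lambda,\lambda'\}\subset S}\Big|\frac{e^{i\lambda}-e^{i\lambda'}}2\Big|^4,\qquad\psi(S)=\sum_{\lambda\in S}\psi(\lambda),
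$$

where the second product is over pairs of distinct atoms. For $m\le N$ and $\sigma\in\{-1,0,1\}$, the matching of integrals gives

$$
Z_m(e^{\sigma s\psi}\nu)=16^{\binom m2}\sum_{|S|=m}W(S)e^{\sigma s\psi(S)}. \tag{6}
$$

Choose atoms $\lambda_1,\dots,\lambda_N$ successively as follows. With $g_j(z)=\prod_{j'\le j}\frac12(z-e^{i\lambda_{j'}})$ and $g_0=1$, let $\lambda_{j+1}$ maximize $w|g_j|^4$. Denote the maximum by $\rho_{j+1}$. Every factor of $g_j$ has modulus at most one on the circle, so $\rho_j$ is nonincreasing.

For $j<N$, the sum of $w|g_j|^4$ over all atoms equals $\int|g_j^2|^2d\nu$, and $\mathsf M(g_j^2)=4^{-j}$. Thus (5) yields

$$
e^{-C\beta n}\le\rho_N\le\dots\le\rho_1\le e^{Cn}. \tag{7}
$$

The chosen atoms are therefore distinct. Moreover $\rho_j\le w(\lambda_j)\le C\chi(\lambda_j)^{2L}$ and $L\ge n/(32p)$, so $|\chi(\lambda_j)|\ge e^{-C\beta}$. By (4), there is $C_2=C_2(p,l)$ such that, for large $B$,

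$$
|\psi(\lambda_j)|\ge\eta:=e^{-C_2\beta},\qquad1\le j\le N. \tag{8}
$$

Note that $k\eta/\beta$ can be made arbitrarily large, uniformly in $\beta\ge1$, by increasing $B$.

The first $m$ chosen atoms nearly maximize $W$. Indeed, for $|S|=m\le N$, the Vandermonde formula gives

$$
W(S)^{1/4}=\Big|\det\big(w(\lambda)^{1/4}g_j(e^{i\lambda})\big)_{\lambda\in S,\ 0\le j<m}\Big|\le m!\,(\rho_1\cdots\rho_m)^{1/4}.
$$

There are at most $4^n$ sets $S$. Since $m\le n/8$ and $n\ge16$,

$$
\sum_{|S|=m}W(S)\le4^n(m!)^4\rho_1\cdots\rho_m\le n^n\rho_1\cdots\rho_m. \tag{9}
$$

*Step 3: a nearly maximal set on which $\psi$ does not cancel.* We claim that there is a set $S$ of atoms, whose size $m\le N$ is a positive multiple of $r$, such that

$$
|\psi(S)|\ge\eta r/2,\qquad W(S)\ge e^{-C\beta r^2}\rho_1\cdots\rho_m. \tag{10}
$$

Starting at $1$, divide $\{1,\dots,N\}$ into consecutive blocks of length $2r$, discarding the remainder. There are at least $n/(64r)$ blocks. By (7), one block $\{m_0+1,\dots,m_0+2r\}$ satisfies

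$$
\log(\rho_{m_0+1}/\rho_{m_0+2r})\le C\beta r.
$$

Let $S_0=\{\lambda_1,\dots,\lambda_{m_0}\}$, so that $W(S_0)=\rho_1\cdots\rho_{m_0}$. If $|\psi(S_0)|\ge\eta r/2$, take $S=S_0$.

Otherwise, choose $r$ atoms from the block at which $\psi$ has the same sign, and add them to $S_0$ to form $S$. By (8), $|\psi(S)|\ge\eta r/2$. Omitting factors that are at most one can only increase a product, so

$$
W(S)\ge\prod_{j:\lambda_j\in S}\rho_j\ge\rho_1\cdots\rho_{m_0}\,\rho_{m_0+2r}^{\,r}\ge e^{-C\beta r^2}\rho_1\cdots\rho_{m_0+r}.
$$

This proves (10). Let $\sigma$ be the sign of $\psi(S)$. From (6), (9) and (10),

$$
\log\frac{Z_m(e^{\sigma s\psi}\nu)}{Z_m(\nu)}\ge\frac{s\eta r}2-C\beta r^2-n\log n. \tag{11}
$$

*Step 4: from a large perturbation to a small one.* Put $\Phi(\tau)=\mathcal F_m(e^{\tau\sigma\psi}\nu)$. By Proposition 2.2(b), $\Phi$ is $Cn$-Lipschitz. For $|\tau|\le\Delta\le C$, Proposition 2.2(c) and (11) give

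$$
\Phi(s+\tau)-\Phi(\tau)\ge\frac{s\eta r}4-C\beta r^2-Cn\log n\ge\frac{s\eta r}8. \tag{12}
$$

The last inequality holds for large $B$, because $k^6\le n^{3/4}$ and

$$
\frac{\beta r^2}{s\eta r}\le\frac{160\beta}{k\eta},\qquad
\frac{n\log n}{s\eta r}\le\frac{320}{k\eta}\cdot\frac{k^6\log n}n.
$$

Take $\iota=(\chi,\sigma\psi,m)\in\mathcal I_k$. Let $D$ be the expectation of $\Lambda_{k,\iota}$ under $\nu_1=e^h\nu_0$ minus its expectation under $\nu_0$. By (3),

$$
D=\frac1{ns}\int_0^s\big\{\mathcal F_m(e^{\tau\sigma\psi+\zeta_\tau+h}\nu)-\mathcal F_m(e^{\tau\sigma\psi+\zeta_\tau}\nu)\big\}d\tau.
$$

By (3), (4) and Proposition 2.2(b), $D$ differs by at most $C(\Delta k^{-4}+3^{-J})$ from

$$
\frac1{ns}\int_0^s\{\Phi(\tau+\sigma\Delta)-\Phi(\tau)\}d\tau
=\frac1{ns}\int_0^{\sigma\Delta}\{\Phi(s+\tau)-\Phi(\tau)\}d\tau.
$$

By (12), the right side has modulus at least $\Delta\eta r/(8n)\ge\Delta\eta/(16k^3)$. Since $k\eta$ is large and $J\ge n^{3/4}/16$,

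$$
|D|\ge\Delta k^{-4}-C/n.
$$

Finally, $|D|\le C_1k^3\|\bar\Lambda(\nu_1)-\bar\Lambda(\nu_0)\|$ and $k\le2e^B\kappa_n^B$. This proves (c). ∎

### 5.4. Proof of Theorem 2.4

We first make the identification quantitative. For $\phi'\in\Theta^T$, put

$$
h_{uv}=\log\Big|\frac{A_{\phi'(u)}A_{\phi(v)}}{A_{\phi(u)}A_{\phi'(v)}}\Big|^2.
$$

**Lemma 5.1.** If $\phi\in\Theta^T$ satisfies $A_1$, then $d(\phi',\phi)\le C\max_{u,v}\|h_{uv}\|_\infty$, with $C=C(p,l,\varsigma)$.

*Proof.* Let $P$ and $R$ be the numerator and denominator polynomials in $h_{uv}$. Near the closed unit disc there is an analytic branch $g=\log(P/R)$ with $g(0)=0$. On the circle, $2\operatorname{Re}g=h_{uv}$. Thus $\|g\|_2^2=\|h_{uv}\|_2^2/2$. Since $\operatorname{Re}g\le C$, we have $|P-R|=|R||e^g-1|\le C|g|$.

Put $D_u=A^\#_{\phi'(u)}-A^\#_{\phi(u)}$. It has degree less than $p$, and $\|D_u\|_2=|\phi'(u)-\phi(u)|$. Reversing the coefficients of $P-R$ gives

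$$
\|D_uA^\#_{\phi(v)}-D_vA^\#_{\phi(u)}\|_2\le C\|h_{uv}\|_\infty. \tag{13}
$$

Consider the tuples $(b^0,\dots,b^p)\in\Theta^{p+1}$ such that $\max_{j\ge1}|A^\#_{b^j}(z)|\ge\varsigma$ at every root $z$ of $A^\#_{b^0}$. By continuity of roots, they form a compact set. For each tuple, consider the linear map

$$
(f_0,\dots,f_p)\mapsto(f_0A^\#_{b^j}-f_jA^\#_{b^0})_{1\le j\le p}
$$

on polynomials of degree less than $p$. It is injective. Indeed, on its kernel, coprimeness forces $A^\#_{b^0}$ to divide $f_0$. So $f_0=0$, and then every $f_j=0$. By compactness, the smallest singular value of the map is bounded below.

Given $u$, assumption $A_1$ provides seasons $v_1,\dots,v_p$, one for each root of $A^\#_{\phi(u)}$, such that $(\phi(u),\phi(v_1),\dots,\phi(v_p))$ is such a tuple. Apply the singular value bound to $(D_u,D_{v_1},\dots,D_{v_p})$ and use (13). ∎

We now prove the theorem. Write $\nu_{u,a}=|A_a/A_{\phi(u)}|^2\mu$ and

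$$
Y_{u,a}=\|\Lambda(e(u,a))-\bar\Lambda(\nu_{u,a})\|.
$$

Let $E_1$ be the event that $Y_{u,[\phi](u)}\le\delta_n(\log(2T/\alpha))$ for all $u$. By Proposition 2.3(a), $P(E_1)\ge1-\alpha/2$. By Proposition 2.3(b) and Lemma 6.4,

$$
\|\bar\Lambda(\nu_{u,[\phi](u)})-\bar\Lambda(\mu)\|\le K/\sqrt n.
$$

Hence $\phi\in\mathcal C_\alpha$ on $E_1$, which proves (a). On the same event $\hat\phi_n\in\mathcal C_\alpha$, because $S_n(\hat\phi_n)\le S_n([\phi])$.

For (b), put $x=\log(T/\alpha)\ge1$. If $x>n$, then (2) follows from the boundedness of $\Theta$. So assume $x\le n$, and define

$$
x_{u,a}=\log(2^{p+1}T/\alpha)+(p+2)\log\big(2+\sqrt n\,|a-\phi(u)|\big).
$$

At most $(2j+1)^p$ grid points lie within $j/\sqrt n$ of $\phi(u)$. Therefore

$$
\sum_u\sum_{a\in\mathcal G}e^{-x_{u,a}}\le\frac\alpha{2^{p+1}}\sum_{j\ge1}\frac{(2j+1)^p}{(j+1)^{p+2}}\le\frac\alpha2.
$$

The event $E_2$ that $Y_{u,a}\le\delta_n(x_{u,a})$ for all $u$ and all $a\in\mathcal G$ thus has probability at least $1-\alpha/2$. Also $x_{u,a}\le Cn$, so $\delta_n(x_{u,a})\le C\sqrt{x_{u,a}/n}$.

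On $E_2$, take $\phi'\in\mathcal C_\alpha\cap\mathcal G^T$ and put $y=\sqrt n\,d(\phi',\phi)$. The triangle inequality gives

$$
\max_{u,v}\|\bar\Lambda(\nu_{u,\phi'(u)})-\bar\Lambda(\nu_{v,\phi'(v)})\|\le C\sqrt{\frac{x+\log(2+y)}n}.
$$

Proposition 2.3(c) and Lemma 5.1 now yield $y^2\le R^2(x+\log(2+y))$, where $R=C\kappa_n^C\ge1$. Since $\log(2+y)\le1+y$, it follows that $y\le R^2+R\sqrt{2x}$.

Every point of $\mathcal C_\alpha$ is within $n^{-1/2}$ of $\mathcal C_\alpha\cap\mathcal G^T$. Thus (2) holds on $E_1\cap E_2$, after enlarging $C$. ∎

### 5.5. Proof of Theorem 3.1

We use the following consequence of Theorems 2.2 and 2.5 of Tsybakov (2009). Let $P_0,\dots,P_M$ be laws whose parameters are pairwise at distance at least $2t$. Suppose that either $M=1$ and $\mathrm{KL}(P_1,P_0)\le1$, or $M\ge2$ and $\mathrm{KL}(P_j,P_0)\le(\log M)/10$ for all $j$. Then every estimator errs by at least $t$, with probability at least $1/8$, under one of these laws.

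Suppose that two $n$-regular spectral measures differ by a factor $e^h$, with $|h|\le v\le1$ on their support. The generalized eigenvalues $\gamma_j$ of the two covariance matrices lie in $[e^{-v},e^v]$. The corresponding Gaussian laws therefore satisfy

$$
\mathrm{KL}=\tfrac12\sum_{j=1}^n(\gamma_j-1-\log\gamma_j)\le nv^2. \tag{14}
$$

Let $\varrho=1/(2+2l)$, and define $\phi$ by $A^\#_{\phi(u)}(z)=(z-(-1)^u\varrho)^p$. The minimum in $A_1$ equals $\varrho^p>\varsigma$. So every $\phi'$ with $d(\phi',\phi)$ below a constant depending on $p,l,\varsigma$ lies in $\Theta^T$ and satisfies $A_1$.

*The term $\sqrt{\log T/n}$.* Take white noise, so that the seasons are independent. Form $T$ alternatives, the $u$th of which adds $\theta=c\min\{1,\sqrt{\log T/n}\}$ to $\phi_1(u)$. The $T+1$ parameters are pairwise at distance $\theta$. By (14) and Lemma 6.4, each divergence is at most $nK^2\theta^2\le(\log T)/10$ for small $c$.

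*The term $\kappa/\sqrt{nT}$.* For bounded $\kappa$, this term is dominated by the first. We may therefore assume $\omega=4\pi e/\sqrt\kappa\le1$. Let $\mu$ be uniform on $[-\omega,\omega]$. Obtain $\epsilon$ by interleaving $T$ independent Gaussian sequences with spectral measure $\mu$. This noise is stationary, and $\kappa_n\le\kappa$ by Proposition 2.1(b).

As the alternative, take the noise $(1+\theta)\epsilon$ and the polynomials

$$
A_{\phi'(u)}(z)=A_{\phi(u)}(z)+\theta A_{\phi(u)}(1)z.
$$

Then $2^{-p}\theta\le d(\phi',\phi)\le2^p\theta$. In season $u$, the logarithm of the ratio of the two spectra is

$$
h_u=\log\big\{(1+\theta)^2|A_{\phi(u)}/A_{\phi'(u)}|^2\big\}.
$$

This function is even and vanishes at $\lambda=0$. For small $\theta$, its second derivative is bounded by $C\theta$. Hence $|h_u|\le C\theta/\kappa$ on the support of $\mu$.

The seasons are independent, so (14) bounds the total divergence by $CnT\theta^2/\kappa^2$. This is at most one for $\theta=c\min\{1,\kappa/\sqrt{nT}\}$ with $c$ small. Taking the better of the two constructions proves the theorem. ∎

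## 6. Auxiliary results

The first three lemmas are classical in substance. We include proofs of the forms used above.

**Lemma 6.1.** Let $\nu$ be a nonzero finite symmetric measure, and let $f_1=1,f_2,\dots,f_q$ be continuous even real functions. There is a measure $\sum_{j=1}^qw_j(\delta_{\lambda_j}+\delta_{-\lambda_j})$, with $w_j\ge0$, that gives each $f_j$ the same integral as $\nu$.

*Proof.* After normalizing $\nu$, the vector of integrals of $f_2,\dots,f_q$ lies in the convex hull of the compact set $\{(f_2,\dots,f_q)(\lambda):0\le\lambda\le\pi\}\subset\mathbb R^{q-1}$. By Carathéodory's theorem, it is a convex combination of $q$ points of this set. ∎

**Lemma 6.2.** Let $Q$ be a nonzero polynomial in $q$ independent standard normal variables, of degree at most two in each. There is an absolute constant $C$ such that

$$
\big|E\log|Q|-\tfrac12\log E|Q|^2\big|\le Cq,\qquad
Ee^{\theta(\log|Q|-E\log|Q|)}\le e^{Cq\theta^2}\quad(|\theta|\le1/4).
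$$

*Proof.* Let $\xi$ be standard normal, let $z\in\mathbb C$, and put $V=|\xi-z|/(1+|z|)$. Then $EV\le1$.

We also have $P(V\le t)\le Ct$ uniformly in $z$. Indeed, the event confines $\xi$ to an interval of length at most $2t(1+|z|)$. If $|z|>3$ and $t\le1/2$, it also forces $|\xi|\ge|z|/3$, where the normal density is at most $C/(1+|z|)$. The two bounds give $Ee^{|\log V|/2}\le C$.

Let $|Q|_*$ denote the largest modulus of a coefficient of $Q$. For $q=1$, write $Q=c\prod_j(\xi-z_j)$, with at most two factors. Put $\bar Q=|c|\prod_j(1+|z_j|)\ge|Q|_*$. The Cauchy–Schwarz inequality gives

$$
E\exp\big\{\tfrac14\big|\log(|Q|/\bar Q)\big|\big\}\le C.
$$

Consequently $E\log|Q|\ge\log|Q|_*-C$. For $U=\log|Q|-E\log|Q|$ and $|\theta|\le1/4$, expanding the exponential gives

$$
Ee^{\theta U}\le1+16\theta^2Ee^{|U|/4}\le e^{C\theta^2}.
$$

For general $q$, write $Q=Q_0+Q_1\xi_q+Q_2\xi_q^2$ and choose $j$ with $|Q_j|_*=|Q|_*$. Integrating first in $\xi_q$ gives $E\log|Q|\ge E\log|Q_j|-C$. By induction, $E\log|Q|\ge\log|Q|_*-Cq$. The triangle inequality gives $(E|Q|^2)^{1/2}\le4^q|Q|_*$. With Jensen's inequality, this proves the first assertion.

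For the second, let $E_j$ denote integration in $\xi_j$ alone, and put $U_j=\log|Q|-E_j\log|Q|$. The martingale differences of $\log|Q|$ are $D_j=E(U_j\mid\xi_1,\dots,\xi_j)$. For almost all values of the other variables, $Q$ is a nonzero polynomial in $\xi_j$, so $E_je^{\theta U_j}\le e^{C\theta^2}$. By Jensen's inequality,

$$
E(e^{\theta D_j}\mid\xi_1,\dots,\xi_{j-1})\le e^{C\theta^2}.
$$

Iterating over $j$ completes the proof. ∎

**Lemma 6.3.** For a polynomial $g=c\prod_{j=1}^q(z-z_j)$, let $\mathsf M(g)=|c|\prod_j\max(1,|z_j|)$ (Mahler, 1960). Then $\mathsf M$ is multiplicative, and

$$
\mathsf M(g)\le\|g\|_2\le\|g\|_\infty\le2^q\,\mathsf M(g).
$$

For every set $E$ of frequencies with $|E|>0$,

$$
\frac1{|E|}\int_E|g|^2d\lambda\ge\Big(\frac{|E|}{4\pi e}\Big)^{2q}\|g\|_\infty^2.
$$

*Proof.* By Jensen's formula, $\log\mathsf M(g)$ is the mean of $\log|g|$ on the circle. This gives $\mathsf M(g)\le\|g\|_2$. The other two inequalities in the first display are immediate.

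If $|z_j|\le1$, then $|e^{i\lambda}-z_j|\ge\operatorname{dist}(\lambda,\arg z_j)/\pi$. Among sets of measure $|E|$, the mean of the logarithm of this lower bound is smallest on the arc centered at $\arg z_j$. There it equals $\log(|E|/(2\pi e))$. If $|z_j|>1$, use $|e^{i\lambda}-z_j|=|z_j||e^{i\lambda}-1/\bar z_j|$.

Summing over the roots, the mean of $\log|g|$ over $E$ is at least $\log\mathsf M(g)+q\log(|E|/(2\pi e))$. Jensen's inequality and the first display finish the proof. ∎

**Lemma 6.4.** For $a,b\in\Theta$, we have $\|\log|A_a/A_b|^2\|_\infty\le K|a-b|$.

Further, let each of $P$ and $R$ be a product of two polynomials from $\{A_a:a\in\Theta\}$. Put $h=\log|P/R|^2$ and $q=|P|^2-|R|^2$. With constants depending only on $p$ and $l$,

$$
\|h\|_\infty\le C,\qquad c|q|\le|h|\le C|q|\ \text{ pointwise},\qquad\|h'''\|_\infty\le C\|h\|_\infty.
$$

*Proof.* On the circle, $(1+1/l)^{-p}\le|A_a|\le2^p$ and $|A_a-A_b|\le\sqrt p\,|a-b|$. The mean value theorem for the logarithm gives every assertion except the last. For that one, write

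$$
h'=\frac{q'|R|^2-q(|R|^2)'}{|P|^2|R|^2}.
$$

The numerator is a trigonometric polynomial of bounded degree, with norm at most $C\|q\|_\infty$. The denominator has bounded degree and is bounded above and away from zero. Differentiating twice gives $\|h'''\|_\infty\le C\|q\|_\infty\le C\|h\|_\infty$. ∎
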